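# Sharp Limits of Community Detection with Dependent Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence among the edges of a network can reveal communities that the edge probabilities do not. For independent edges the limits of community detection are known exactly. For exponential random graph models with hidden communities, the available results are sufficient conditions for consistency. We determine the limits for dense models with arbitrary subgraph terms, under Dobrushin's condition and with positive semidefinite two-star interactions. We prove that the networks are as informative as an explicit Gaussian model, in which two-stars act as latent node effects and triangles act as an independent second data set. This gives the limiting mutual information for any fixed number of communities and networks. For two symmetric communities we find the weak recovery threshold in closed form. No estimator succeeds at or below it, and a semidefinite program succeeds above it without an initial value. The threshold can be crossed when all edges have exactly the same probability.

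*Keywords:* Bahadur representation, exponential random graph model, Kesten–Stigum threshold, mutual information, semidefinite programming.

## 1. Introduction

The members of a community tend to share hubs and to close triangles. Their connections are therefore dependent, and the pattern of dependence is evidence about who belongs to the community. The stochastic block model (SBM) [14] leaves this evidence out, because its edges are independent given the memberships.

Earlier theory falls into three groups. The first gives exact limits for independent edges. It includes the Kesten–Stigum threshold for two communities [18, 21], the limiting mutual information [8, 16], and extensions to several networks [12, 19]. These results rest on a likelihood that factors over edges.

The second group allows dependence. Yuan and Qu [29] truncate the Bahadur representation [1] and show by simulation that correlations can identify communities when the marginal signal is weak. Their consistency theory assumes distinct block means, and their algorithm is analyzed from a good initial value. Schweinberger [27] proves consistency for exponential random graph models (ERGMs) with dependence inside blocks. Shi et al. [28] propose a probit model with dependent edges, and Peixoto [24] studies detectability under triadic closure numerically. Bresler, Guo and Polyanskiy [3] give reductions for planted clique in graphs with extra triangles.

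The third group concerns ERGMs without hidden labels [6, 17]. There, Ding and Fang [9] identified two-stars and triangles as the leading correction to independence. Two-star counts have been used for testing [4] and satisfy a conditional central limit theorem [10].

Yuan and Qu motivate their method by the sharp threshold that the marginal means must exceed in the SBM. This raises two questions. What replaces that threshold when edges are dependent? And which Bahadur coefficients carry information about the communities?

In this paper we answer both for weakly dependent dense block ERGMs. Take two symmetric communities of equal size, with labels $z_i=\pm1$, and $M$ independent networks on $N$ nodes. Let the standardized edges $X_{ij}$ satisfy, to leading order,

$$
\begin{aligned}
\sqrt N\,EX_{ij}&=a_0+a_1z_iz_j,\\
N\operatorname{Cov}(X_{ij},X_{ik})&=\rho_0+\rho_1z_i(z_j+z_k)+\rho_2z_jz_k,\\
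N\,EX_{ij}X_{jk}X_{ik}&=\tau_0+\tau_1(z_iz_j+z_jz_k+z_iz_k).
\end{aligned}\tag{1.1}
$$

We prove that the communities can be estimated better than by guessing if and only if $M\Lambda>1$, where

$$
\Lambda=a_1^2\,\frac{1+\rho_2+\nu}{1-\rho_2-\nu}+\rho_2^2+2\nu+\nu^2+\tau_1^2,
\qquad \nu=\frac{\rho_1^2}{1+\rho_0}.\tag{1.2}
$$

A polynomial-time algorithm attains this threshold. For any number of communities, with no symmetry assumption, we compute the limiting mutual information. We also show that an approximate likelihood built from edges, two-stars and triangles loses no information to leading order. To our knowledge these are the first exact limits for community detection in ERGMs.

The main difficulty is that the triangles are functions of the edges. It is classical that finitely many centered counts of connected subgraphs are asymptotically independent and Gaussian [15]. We need such a statement for exponentially many candidate memberships at once, and under the dependent law. We prove it for exponential moments under the independent law, replacing one node at a time. An entropy calculation then transfers it to the ERGM.

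Section 2 fixes notation. Section 3 describes the model and the approximate likelihood, and Section 4 gives the algorithm. Section 5 states the theorems, Section 6 gives examples, and Section 7 discusses their scope. All proofs are in the Appendix.

## 2. Background and Notation

Fix the number of communities $K$, the number of networks $M$, a density $p\in(0,1)$, and a probability vector $\pi$ with positive entries. Put $\Pi=\operatorname{diag}(\pi)$. Let $\mathcal Z_N$ be the set of memberships $z\in[K]^N$ with prescribed community sizes $N_k=\pi_kN+O(1)$. Unless stated otherwise, the true membership $z^*$ is uniform on $\mathcal Z_N$. Given $z^*=z$, the networks $Y=(Y^1,\dots,Y^M)$ are independent with law $P_z$.

Let $Q$ be the law with independent Bernoulli($p$) edges. For an edge $e$ and a set of edges $A$, write

$$
\sigma^2=p(1-p),\qquad X_e=\frac{Y_e-p}{\sigma},\qquad X_A=\prod_{e\in A}X_e,\qquad T_{ijk}=X_{ij}X_{jk}X_{ik}.
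$$

The Bahadur representation, centered at $p$, is $dP_z/dQ=\sum_AE_z(X_A)X_A$. We write $v(A)$ for the number of nodes covered by $A$.

The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm. Mutual information is $I$ and Kullback–Leibler divergence is $\mathrm{KL}$. The positive constants $c$ and $C$ do not depend on $N$.

## 3. Methodology

### 3.1. Block models with dependent connectivity

We consider

$$
\frac{dP_z}{dQ}\propto\exp H_z(X),\qquad H_z(X)=\sum_A\theta_A(z)X_A.\tag{3.1}
$$

The sum is over nonempty $A$ with $v(A)$ at most a fixed constant. The coefficient $\theta_A(z)$ depends only on $N$ and on the isomorphism type of $A$ with its nodes colored by $z$. Dependence between communities is allowed. We assume three conditions.

**(C1)** For single edges, $\sqrt N\theta_{ij}\to b(z_i,z_j)$. For each colored type with at least two edges, $N^{v(A)-2}\theta_A$ converges.

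We name three of these limits. For a two-star with center $k$ and leaves $l,l'$, the limit is $D_k(l,l')$. For a triangle it is $\tau(k,l,l')$. For two disjoint edges it is $\Theta(k,l;k',l')$.

**(C2)** For a fixed $\delta<1$, $\ \max_e\sum_{f\ne e}\max_X|\partial_e\partial_fH_z(X)|\le4\sigma^2\delta$.

**(C3)** Each matrix $D_k$ is positive semidefinite.

The scaling $N^{2-v(A)}$ is the usual one for dense ERGMs [6]. Substituting $Y=p+\sigma X$ puts any such model with block-dependent parameters, including a Markov graph [11], in the form (3.1). The restriction in (C1) is on the edge parameters. It makes the block densities equal up to order $N^{-1/2}$, which is the critical scale of the dense SBM.

Condition (C2) is Dobrushin's weak dependence condition. Condition (C3) holds, for example, when dependence is confined to communities and the two-star coefficients are nonnegative, in line with the nonnegative correlations of [29]. No other coefficient is restricted in sign.

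Define symmetric matrices $a$, $b^\circ$ and $C_k$ by

$$
\begin{aligned}
b^\circ(k,l)&=b(k,l)+\tfrac12\sum_{k',l'}\pi_{k'}\pi_{l'}\Theta(k,l;k',l')\,a(k',l'),\\
a(k,l)&=b^\circ(k,l)+\sum_{l'}\pi_{l'}\{D_k(l,l')a(k,l')+D_l(k,l')a(l,l')\},\\
C_k&=(I-D_k\Pi)^{-1}D_k .
\end{aligned}\tag{3.2}
$$

By (C2) the system has a unique solution, and by (C3) $C_k\succeq0$. Lemma 2 shows that $a$, $C_k$ and $\tau$ are the limits of the three left sides of (1.1).

### 3.2. Approximate likelihood

Let $s_i^m(z)\in\mathbb R^K$ have coordinates $N^{-1/2}\sum_{j\ne i:\,z_j=l}X^m_{ij}$, for $l\in[K]$. Fix a smooth, even, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$. For a truncation level $L$, define

$$
\begin{aligned}
\ell^L_z=\sum_{m=1}^M\Big\{&\frac1{\sqrt N}\sum_{i<j}b^\circ(z_i,z_j)X^m_{ij}
+\frac12\sum_i\chi\Big(\frac{|s_i^m|}{L}\Big)(s_i^m)^\top D_{z_i}s_i^m\\
&+\frac1N\sum_{i<j<k}\tau(z_i,z_j,z_k)T^m_{ijk}\Big\}-c_N .
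\end{aligned}\tag{3.3}
$$

The constant $c_N$ is specified in the Appendix and does not depend on $z$ or $L$.

### 3.3. A Gaussian model

Under the law $P_z^g$, draw independent node effects $u_i^m\sim N(0,C_{z_i})$ in $\mathbb R^K$ and observe

$$
X^m_{ij}=\frac{a(z_i,z_j)+u^m_i(z_j)+u^m_j(z_i)}{\sqrt N}+g^m_{ij},
\qquad
T^m_{ijk}=\frac{\tau(z_i,z_j,z_k)}N+g^m_{ijk}.\tag{3.4}
$$

Here all the $g$'s are independent standard Gaussians. In particular, $T$ is independent of $X$ given $z$, whereas under $P_z$ it is a function of $X$.

## 4. Algorithm and Implementation

By the *symmetric case* we mean two communities of size $N/2$, labeled $\pm1$, with $P_{-z}=P_z$. Then $a$, $C_k$ and $\tau$ have the form (1.1), and (C2) implies $\rho_2+\nu<1$ (see Section A.5). Define

$$
f(\lambda)=a_1^2\,\frac{\lambda+\rho_2+\nu}{\lambda-\rho_2-\nu}+\frac{\rho_2^2+\nu^2}{\lambda}+2\nu+\tau_1^2 .
$$

This function is nonincreasing on $[1,\infty)$, and $f(1)=\Lambda$. If $M\Lambda>1$, let $\lambda>1$ be the unique solution of $\lambda=Mf(\lambda)$, and put $t=\lambda^{-3/4}$.

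Let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$. For $1\le m\le M$, set

$$
B_0=\sqrt M\,\tau_1e_0e_0^\top,\qquad
B_m=a_1e_0e_0^\top+\sqrt{\rho_2}\,(e_0e_m^\top+e_me_0^\top),\qquad
\mathcal Sq=\sum_{m=0}^MB_mqB_m .
$$

Put $\omega=\rho_1/\{\sqrt{\rho_2}(1+\rho_0)\}$, with $\omega=0$ if $\rho_2=0$. Then $v=\omega^2(1+\rho_0)$ satisfies $v<1$ and $v\rho_2=\nu$. For $\eta\in\mathbb R^M$, define the positive definite matrix

$$
\Sigma(\eta)=\binom1\eta\binom1\eta^{\!\top}+(1-v)\operatorname{diag}(0,I_M).
$$

---

**Algorithm 1**

**Step 1.** Compute the degrees $d_i^m=N^{-1/2}\sum_jX^m_{ij}-a_0$. Put $\eta_i^m=\omega d_i^m\chi(d_i^m/L)$ and $\Sigma_i=\Sigma(\eta_i)$. Let $\bar\Sigma$ be the expectation of $\Sigma_i$ when $d_i\sim N(0,(1+\rho_0)I_M)$.

**Step 2.** Compute the triangle matrix $X^0_{ij}=(MN)^{-1/2}\sum_{m=1}^M\sum_kT^m_{ijk}$. With all $X^m_{ii}=0$, form

$$
W=\frac t{\sqrt N}\sum_{m=0}^MX^m\otimes B_m-\operatorname{diag}_i\big(\Sigma_i^{-1}+t^2\mathcal S\bar\Sigma\big),
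\qquad P_\perp=\Big(I_N-\frac{\mathbf 1\mathbf 1^\top}N\Big)\otimes I_{M+1}.
$$

**Step 3.** Maximize $\langle P_\perp WP_\perp,R\rangle$, to additive accuracy one, over $R\succeq0$ with diagonal entries at most one. Call the solution $\hat R$, with blocks $\hat R_{ij}$ of size $M+1$.

**Step 4.** Put $\bar R_{ij}=\operatorname{tr}(\hat R_{ij})/(M+1)$ for $i\ne j$, and $\bar R_{ii}=1$. Draw $g\sim N(0,\bar R)$ and return $\hat z_i=\operatorname{sign}(g_i)$.

---

The algorithm runs in polynomial time and uses the model only through $p$ and the coefficients in (1.1). The matrix $W$ is a block version of the Bethe Hessian [26]. The use of a semidefinite program to pass between a graph and a Gaussian matrix follows Montanari and Sen [20].

## 5. Theoretical Results

### 5.1. Information about the memberships

We first describe a class of objective functions. Let $\mathcal X$ be a fixed finite set. For $x\in\mathcal X^N$, let $s_i(x)$ have coordinates $N^{-1/2}\sum_{j\ne i:\,x_j=u}X^m_{ij}$, for $m\in[M]$ and $u\in\mathcal X$. A *score* is a function

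$$
U(x)=w_N(x)+\sum_i\phi(x_i,s_i(x))+\frac1N\sum_{m=1}^M\sum_{i<j<k}t_m(x_i,x_j,x_k)T^m_{ijk}.\tag{5.1}
$$

The $t_m$ are fixed symmetric functions. The fixed function $\phi$ has bounded derivatives of orders one to three in its second argument. The nonrandom weight $w_N:\mathcal X^N\to[-\infty,\infty)$ is arbitrary, provided it is not identically $-\infty$. The *free energy* of the score is $F=\log\sum_xe^{U(x)}$.

**Theorem 5.1.** *Assume (C1)–(C3).*

*(i) For every score, uniformly in $z\in\mathcal Z_N$ and in $w_N$,*

$$
E_zF=E^g_zF+o(N),\qquad E_z\max_xU(x)=E_z^g\max_xU(x)+o(N).
$$

*(ii) Uniformly over all priors $w$ for $z^*$ on $\mathcal Z_N$,*

$$
I(z^*;Y)=I^g(z^*;X,T)+o(N),
$$

*where $I^g$ is computed in the Gaussian model (3.4). Moreover, the approximate posterior $\tilde P(z\mid Y)\propto w(z)\exp\ell^L_z$ satisfies*

$$
E\,\mathrm{KL}\{P(\cdot\mid Y)\,\|\,\tilde P(\cdot\mid Y)\}\le CN/L+o(N).
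$$

Thus, however many subgraph terms the model has, the information it carries is determined to leading order by the Bahadur coefficients of edges, two-stars and triangles.

To compute this information, put

$$
\begin{aligned}
\kappa={}&\frac14\sum_{k,l}\pi_k\pi_la(k,l)^2
+\frac12\sum_k\pi_k\{\operatorname{tr}(\Pi C_k)-\log\det(I+\Pi C_k)\}\\
&+\frac1{12}\sum_{k,l,l'}\pi_k\pi_l\pi_{l'}\tau(k,l,l')^2 .
\end{aligned}
$$

Draw $k\sim\pi$ and independent $u^1,\dots,u^M\sim N(0,C_k)$. Let $x\in\mathbb R^{K(M+1)}$ consist of the indicator vector of $k$ followed by $u^1,\dots,u^M$. Let $\Gamma_m$ be the symmetric matrix of the bilinear form $a(k,k')+u^m(k')+u'^m(k)$ in $(x,x')$. Regard $\tau$ as a tensor on the first $K$ coordinates, and let $\iota$ be the indicator vector of those coordinates. With $g$ standard Gaussian, define

$$
\xi(q)=\frac{\iota^\top q\,\iota}2\sum_{m=1}^M\langle\Gamma_m,q\Gamma_mq^\top\rangle+\frac M6\langle\tau,q^{\otimes3}\tau\rangle,
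\qquad
\psi(r)=\mathrm{KL}(\sqrt r\,x+g\,\|\,g).
$$

**Theorem 5.2.** *Under (C1)–(C3), with $z^*$ uniform on $\mathcal Z_N$,*

$$
\lim_{N\to\infty}\frac{I(z^*;Y)}N=M\kappa-\sup_{q\succeq0}\inf_{r\succeq0}\Big\{\psi(r)-\frac12\langle q,r\rangle+\frac12\xi(q)\Big\}.
$$

The form of the variational problem comes from the theorem of Chen, Mourrat and Xia [7] on Gaussian tensor models. Theorem 5.1 is what makes it applicable to dependent networks.

### 5.2. The sharp threshold

**Theorem 5.3.** *Assume (C1)–(C3) in the symmetric case, and define $\Lambda$ by (1.2).*

*(i) If $M\Lambda\le1$, every estimator $\hat z\in\{\pm1\}^N$ satisfies $E\langle\hat z,z^*\rangle^2=o(N^2)$.*

*(ii) If $M\Lambda>1$, Algorithm 1 with a sufficiently large constant $L$ satisfies*

$$
\liminf_{N\to\infty}N^{-2}E\langle\hat z,z^*\rangle^2>0 .
$$

Dependence enters (1.2) in four ways. Triangles contribute $\tau_1^2$, exactly as an independent network would. The varying affinity of nodes for their own community contributes $\rho_2^2$. Degrees partly reveal that affinity, which contributes $2\nu+\nu^2$. Finally, the two-star terms multiply the marginal signal $a_1^2$ by a factor of at least one.

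## 6. Examples

**Dependence unrelated to the communities.** If $\rho_1=\rho_2=\tau_1=0$, the threshold is $Ma_1^2=1$, as in the independent SBM. The values of $\rho_0$ and $\tau_0$ have no effect.

**Hub dependence alone.** Let $p=1/2$. Give the coefficient $\beta/N$, with $0\le\beta<1$, to each two-star inside a community, and set all other coefficients to zero. This is a version of the hub structure in [29]. The law is invariant under $X\mapsto-X$, so every edge has probability exactly $1/2$. Here $\rho_0=\rho_1=\rho_2=\beta/(4-2\beta)$. At $\beta=0.96$ we get $\Lambda\approx0.526$. Weak recovery is then impossible from one network and possible from two.

**Triangle dependence alone.** Let $p=1/2$, and give the coefficient $\beta/N$, with $|\beta|<1$, only to triangles inside a community. The law is invariant under changing the signs of all $X_{ij}$ at one node. Hence the edges are pairwise independent fair coins, and all Bahadur coefficients of orders one and two vanish. Nevertheless $\tau_1=\beta/4$, so weak recovery is possible exactly when $M\beta^2>16$. Means and pairwise correlations therefore do not determine whether communities can be found.

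## 7. Discussion

We have shown that a weakly dependent dense block ERGM is as informative about its communities as the Gaussian model (3.4). This gives its mutual information and, for two symmetric communities, a threshold at which the statistical and computational limits coincide.

The theorems do not cover sparse networks, dependence beyond Dobrushin's condition, or two-star matrices with a negative eigenvalue. In the last case the node effects in (3.4) do not exist. Algorithm 1 takes the coefficients in (1.1) as known. Outside the symmetric case we determine the information but make no claim about efficient estimation.

## Appendix: Notation and Proofs

### A.1. Notation

We use the same symbol for a law and its $M$-fold product. Let $\mathsf N$ be the standard Gaussian law on arrays $(X,T)$, and let $\Omega=\{\max_{1\le m\le M}\|X^m\|\le N^{3/4}\}$. For a random vector $S$ and an independent standard Gaussian $g$, put

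$$
\mathcal K(S)=\mathrm{KL}(S+g\,\|\,g)=\tfrac12E|S|^2-I(S;S+g).
$$

By (C2), the Dobrushin matrix of $P_z$ is dominated by a symmetric matrix with row sums at most $\delta$. Therefore [5, Theorem 4.3], if changing $Y_e$ changes a function $\varphi$ by at most $c_e$, then

$$
P_z(|\varphi-E_z\varphi|\ge u)\le2\exp\Big\{-(1-\delta)u^2\Big/\sum_ec_e^2\Big\}.\tag{A.1}
$$

### A.2. Lemmas

Lemmas 1 and 2 concern one network and a fixed $z$. Call a Gaussian law for $(X,T)$ *matched* if it has the following properties.

- $T$ is independent of $X$, with identity covariance and means $\{\tau+o(1)\}/N$.
- $X$ has means $\{a+o(1)\}/\sqrt N$ and covariance $I+V$, whose spectrum lies in a fixed compact subset of $(0,\infty)$.
- $V_{ij,ik}=\{C_{z_i}(z_j,z_k)+o(1)\}/N$. The entries of $V$ are $O(N^{-1})$ on the diagonal and $O(N^{-2})$ at disjoint pairs of edges.

**Lemma 1.** *(i) The law $P^g_z$ is matched. Any two matched laws can be coupled with mean squared distance $o(N)$. Each has divergence $N\kappa+o(N)$ from $\mathsf N$.*

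*(ii) Let $J$ be a symmetric matrix indexed by edges, invariant under permutations within communities, with absolute row sums at most $\delta'<1$. Suppose that $J_{ij,ik}=\{D_{z_i}(z_j,z_k)+o(1)\}/N$, and that the entries are $O(N^{-1})$ on the diagonal and $O(N^{-2})$ at disjoint pairs. Then $V=(I-J)^{-1}-I$ has the properties required of $V$ above.*

*Proof.* (i) For two matched laws, the mean vectors differ by $o(\sqrt N)$. Also $|V-V'|=o(\sqrt N)$ and $|V|=O(\sqrt N)$. Applying the square roots of the covariances to a common Gaussian vector gives the coupling.

The divergence from $\mathsf N$ is half the squared norm of the mean, plus $\frac12\operatorname{tr}\{V-\log(I+V)\}$. The gradient of the last term has norm $O(|V|)$, so the two divergences differ by $o(N)$.

Let $\mathsf S$ be the linear map $X\mapsto(s_i(z))_i$, and let $\mathbf C=\operatorname{diag}_i(C_{z_i})$. Under $P_z^g$ we have $V=\mathsf S^\top\mathbf C\mathsf S$. Its nonzero eigenvalues are those of $\mathbf C^{1/2}\mathsf S\mathsf S^\top\mathbf C^{1/2}$, and $|\mathsf S\mathsf S^\top-I\otimes\Pi|=O(1)$. So $P_z^g$ is matched, and its divergence is $N\kappa+o(N)$.

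(ii) The spectral bound follows from $\|J\|\le\delta'$. From $V=J+JV$, all entries of $V$ are $O(1/N)$.

If $e$ and $f$ are disjoint, the edges $e'$ that meet $f$ have total weight $\sum|J_{ee'}|=O(1/N)$. So the largest entry $m$ of $V$ in absolute value at a disjoint pair satisfies $m\le O(N^{-2})+\delta'm$. Consequently

$$
V_{ij,ik}=J_{ij,ik}+\sum_{l\ne i,j,k}J_{ij,il}V_{il,ik}+O(N^{-2}).
$$

Every limit point of $NV_{ij,ik}$ therefore solves $C_{z_i}=D_{z_i}+D_{z_i}\Pi C_{z_i}$, which has a unique solution. ∎

Write $\ell_z$ for (3.3) with $\chi\equiv1$. Choose $c_N$ so that $e^{\ell_z}\,d\mathsf N$ is a probability law, and call it $P_z^\circ$. In each network it is Gaussian, with precision matrix $I-\mathsf S^\top\operatorname{diag}_i(D_{z_i})\mathsf S$ for $X$. By (C2), (3.2) and Lemma 1(ii), it is well defined and matched.

**Lemma 2.** *Under (C1)–(C3), the following hold.*

*(i) For distinct $i,j,k$,*

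$$
\sqrt NE_zX_{ij}\to a(z_i,z_j),\quad N\operatorname{Cov}_z(X_{ij},X_{ik})\to C_{z_i}(z_j,z_k),\quad NE_zT_{ijk}\to\tau(z_i,z_j,z_k).
$$

*(ii) $\mathrm{KL}(P_z\|Q)=N\kappa+o(N)$.*

*(iii) $E_z|s_i(z)|^3=O(1)$, and $P_z(\Omega^c)\le e^{-cN^{3/2}}$ for large $N$.*

*Proof.* We drop the subscript $z$. Steps 1 to 3 hold uniformly when $H$ is replaced by $uH$, for $0\le u\le1$.

*Step 1: local fields.* Put $h_e=\partial_eH$. The conditional mean of $X_e$ given the other edges is $\varphi(h_e)$, where $\varphi(h)=\frac d{dh}\log E_Qe^{hX_e}$. We have $\varphi(0)=0$, $\varphi'(0)=1$ and $0\le\varphi'\le1/(4\sigma^2)$, and $\varphi''$ is bounded.

The derivative $\partial_fh_e$ is $O(N^{-1})$ if $f$ meets $e$, and $O(N^{-2})$ otherwise. So (A.1) gives $\|h_e-Eh_e\|_{L^3}=O(N^{-1/2})$.

Setting the coordinates to zero one at a time gives $h_e=\theta_e+\sum_fX_fw_f$, where $w_f$ does not involve $X_f$. By multilinearity, $|w_f|\le\max_X|\partial_e\partial_fH|$. Thus (C2) gives $|Eh_e|\le|\theta_e|+\delta\max_fE|h_f|$, and so

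$$
\max_e\|h_e\|_{L^3}=O(N^{-1/2}).\tag{A.2}
$$

In particular, a monomial of bounded degree in which some edge occurs exactly once has expectation $O(N^{-1/2})$.

*Step 2: higher moments.* Fix an edge set $A$ of bounded size. Given the edges outside $A$, those in $A$ have $Q$-density proportional to $\exp\sum_{\emptyset\ne B\subseteq A}h_BX_B$. Here $h_B$ is the derivative $\partial_BH$ with the coordinates in $A$ set to zero.

Put $\epsilon=N^{-1/2}+\max_{e\in A}|h_e|$, which is bounded. Then $h_B$ is $O(\epsilon)$, $O(\epsilon^2)$ or $O(\epsilon^4)$ according as $v(B)$ is two, three or larger.

Expand the exponential, and note that $E_Q(X_A\prod_jX_{B_j})=0$ unless the $B_j$ cover $A$. For $|A|=2$ the conditional mean of $X_A$ is $O(\epsilon^2)$. For $|A|\ge3$ it is $h_A1\{A\text{ is a triangle}\}+O(\epsilon^3)$. For a triangle, Step 1 gives $Eh_A=\theta_A+O(N^{-3/2})$. Hence $EX_A=O(1/N)$ for $|A|\ge2$, and

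$$
EX_A=\theta_A1\{A\text{ is a triangle}\}+O(N^{-3/2}),\qquad|A|\ge3.\tag{A.3}
$$

*Step 3: the first two moments.* Let $\theta=(\theta_e)$, $\mu=EX$ and $G=EXX^\top$. Put $J_{ef}=\theta_{\{e,f\}}$ and $J_{ee}=0$. By (C1) and (C2), $J$ satisfies the hypotheses of Lemma 1(ii). Steps 1 and 2 give

$$
\mu_e=Eh_e+O(1/N)=\theta_e+(J\mu)_e+O(1/N).
$$

For $e\ne f$ we have $G_{ef}=E\{\varphi(h_e)X_f\}$. Put $\tilde\varphi(h)=\varphi(h)-h$, so that $|\tilde\varphi(h)|\le Ch^2$ and $|\tilde\varphi'(h)|\le C|h|$. In $E\{\tilde\varphi(h_e)X_f\}$, setting $X_f=0$ inside $h_e$ costs $O(N^{-3/2})$. We may then replace the factor $X_f$ by $\varphi(h_f)$, and (A.2) bounds the result by $O(N^{-3/2})$. Therefore

$$
G_{ef}=\theta_e\mu_f+(JG)_{ef}+\sum_{A\ni e,\ |A|\ge3}\theta_AE(X_{A\setminus e}X_f)+O(N^{-3/2}).
$$

The coefficients in the sum have total absolute weight $O(1)$. By (A.3), each expectation is $O(N^{-3/2})$ unless $f\in A$ or $(A\setminus e)\cup\{f\}$ is a triangle. In those two cases $A$ covers a node of $f$ outside $e$. Such sets have total weight $O(1/N)$, and their expectations are $O(N^{-1/2})$ by Step 1. So the sum is $O(N^{-3/2})$.

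Since $X_e^2=1+(1-2p)X_e/\sigma$, we also have $G_{ee}=1+O(N^{-1/2})$. Thus $(I-J)(G-\mu\mu^\top)-I$ has entries $O(N^{-3/2})$ off the diagonal and $O(N^{-1/2})$ on it. The matrix $(I-J)^{-1}$ has bounded absolute row sums and off-diagonal entries $O(1/N)$. It follows that

$$
\mu_e=\{(I-J)^{-1}\theta\}_e+O(N^{-1}),\qquad
\operatorname{Cov}(X_e,X_f)=\{(I-J)^{-1}\}_{ef}+O(N^{-3/2})\quad(e\ne f).\tag{A.4}
$$

Together with (A.3), (3.2) and Lemma 1(ii), this proves (i).

*Step 4: entropy.* Let $E_u$ denote expectation in the model with Hamiltonian $uH$. Then

$$
\mathrm{KL}(P_z\|Q)=E_1H-\int_0^1E_uH\,du.
$$

The same identity holds for the tilts of $\mathsf N$ by $u\tilde H$, where

$$
\tilde H=\theta^\top X+\tfrac12X^\top JX+\sum_{i<j<k}\theta_{\{ij,jk,ik\}}T_{ijk}.
$$

We have $\sum_e|\theta_e|=O(N^{3/2})$ and $\sum_{|A|\ge2}|\theta_A|=O(N^2)$. By (A.3) and (A.4), $E_uH$ therefore equals its Gaussian counterpart up to $O(\sqrt N)$. The tilt of $\mathsf N$ by $\tilde H$ is matched, so Lemma 1 gives (ii).

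*Step 5: tails.* The vector $s_i(z)$ has mean $O(1)$ and sub-Gaussian tails by (A.1). For a unit vector $x$, the form $x^\top Xx$ has mean $O(\sqrt N)$, and its bounded differences satisfy $\sum_e c_e^2=O(1)$. A union bound over a $1/4$-net of size $9^N$ proves (iii). ∎

The next lemma separates the triangles from the edges.

**Lemma 3.** *Let $F_1,F_2$ be free energies of scores, and fix $\gamma\in\mathbb R$. Uniformly in the weights of the two scores,*

$$
E_Q\{e^{F_1+\gamma F_2}1_\Omega\}\le e^{o(N)}E_{\mathsf N}\,e^{F_1+\gamma F_2}.
$$

*Proof.* For $0\le n\le N$ define hybrid $n$ as follows. Edges inside $[n]$ are distributed as under $Q$, and each $T^m_{ijk}$ inside $[n]$ is the product of its three edges. All other coordinates are independent standard Gaussians.

Let $\Omega_n$ be the event that the restrictions of $X^1,\dots,X^M$ to $[n]$ have norm at most $N^{3/4}$. Let $V_n$ be the expectation of $e^{F_1+\gamma F_2}1_{\Omega_n}$ in hybrid $n$. It suffices to show that $V_n\le(1+o(1))V_{n-1}$ uniformly in $n$.

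Hybrids $n$ and $n-1$ differ only in the coordinates $\zeta_i^m=X^m_{in}$ and $T^m_{ijn}$, with $i,j<n$. Condition on all other coordinates. Since $\Omega_n\subseteq\Omega_{n-1}$, we may assume $\Omega_{n-1}$ and drop the indicator.

For either score, let $U^0$ be its value with the differing coordinates set to zero. Put $\Delta=U-U^0$, and let $\langle\cdot\rangle$ denote the average over $x$ with weights proportional to $e^{U^0(x)}$. These weights are fixed by the conditioning. We must compare, in the two hybrids,

$$
E\big\{\langle e^{\Delta_1}\rangle_1\,\langle e^{\Delta_2}\rangle_2^{\gamma}\big\}.\tag{A.5}
$$

For fixed $x$, the increment $\Delta(x)$ has three parts.

1. The terms $\phi(x_i,s_i)$ with $i<n$ contribute a linear form in $\zeta$ with coefficients $O(N^{-1/2})$, and a remainder bounded by $C|\zeta|^2/N$. By Taylor's formula, the remainder is within $O(N^{-1/2})$ in $L^2$ of a constant that is the same in both hybrids.
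2. The term $\phi(x_n,s_n)$ contributes a uniformly Lipschitz function of $M|\mathcal X|$ such linear forms. This function vanishes at zero.
3. In hybrid $n$, the triangles contribute $N^{-1}\sum_m\sum_{i<j<n}t_m(x_i,x_j,x_n)X^m_{ij}\zeta^m_i\zeta_j^m$. In hybrid $n-1$, they contribute a centered Gaussian independent of $\zeta$.

The quadratic form in part 3 has zero diagonal and Frobenius norm $O(1)$. Its operator norm is $O(N^{-1/4})$, because $\mathcal X$ is finite and $\Omega_{n-1}$ holds. For any two configurations, the covariance of part 3 differs between the hybrids by $O(N^{-1/4})$. This follows from $X_{ij}^2=1+(1-2p)X_{ij}/\sigma$ and the same norm bound.

We obtain two facts, uniformly in $n$, in the conditioning and in the configurations.

(a) For each fixed $u$, $Ee^{u|\Delta(x)|}=O(1)$ in both hybrids. For the quadratic form this is the Hanson–Wright inequality.

(b) For any fixed number of configurations of the two scores, the joint laws of the increments in the two hybrids are $o(1)$ apart in bounded Lipschitz distance.

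To prove (b), take any linear combination of the linear forms and quadratic forms involved. The influence of each $\zeta_i^m$ tends to zero, so the invariance principle [25] lets us make $\zeta$ Gaussian. After diagonalization, the vanishing operator norm shows that the combination is asymptotically Gaussian. Linear forms are uncorrelated with off-diagonal quadratic forms. The Cramér–Wold device, applied along subsequences on which the covariances converge, gives (b).

We finish with a standard approximation of Gibbs averages [23, Chapter 1]. Clip every increment to $[-u,u]$. By (a) and the inequalities of Jensen and Hölder, this changes (A.5) by an amount that tends to zero as $u\to\infty$, uniformly for large $N$.

After clipping, both averages lie in $[e^{-u},e^u]$, where $(y_1,y_2)\mapsto y_1y_2^\gamma$ is a uniform limit of polynomials. A monomial in the two averages is an average, over a fixed number of independent configurations, of a bounded Lipschitz function of their increments. So (b) shows that the two values of (A.5) differ by $o(1)$. By (a) and Jensen's inequality both are bounded away from zero. Their ratio is therefore $1+o(1)$. ∎

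**Lemma 4.** *(i) Let $S$ and $\tilde S$ be square-integrable functions of a random element $x$. Then*

$$
|\mathcal K(S)-\mathcal K(\tilde S)|\le\tfrac12\sup E\big|\langle S(x),S(x')\rangle-\langle\tilde S(x),\tilde S(x')\rangle\big|,
$$

*where the supremum is over couplings of two copies of $x$.*

*(ii) Given $z^*$, let the rows $x_i$ of $x$ be independent, possibly degenerate, Gaussian vectors, with a fixed law for each label. Let $\psi(r)$ be $\mathcal K(\sqrt r\,x_1)$ computed with the label drawn from $\pi$. Fix $r_0\succeq0$, and let $\xi(q)=\sum_j\langle\mathsf t_j,q^{\otimes k}\mathsf t_j\rangle$ for finitely many $k$-tensors $\mathsf t_j$. Suppose that, with $q=x^\top x'/N$,*

$$
\langle S(x),S(x')\rangle=N\{\langle r_0,q\rangle+\xi(q)\}+o(N)
$$

*in $L^1$, uniformly over couplings. Then*

$$
\frac{\mathcal K(S)}N\to\sup_{q\succeq0}\inf_{r\succeq0}\Big\{\psi(r)+\frac12\langle q,r_0-r\rangle+\frac12\xi(q)\Big\}.\tag{A.6}
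$$

*Proof.* (i) Observe $(\sqrt u\,S,\sqrt{1-u}\,\tilde S)$ in Gaussian noise, and let $x'$ be a draw from the posterior. By the I-MMSE identity [13], the derivative of $\mathcal K$ in $u$ is $\frac12E\{\langle S(x),S(x')\rangle-\langle\tilde S(x),\tilde S(x')\rangle\}$. Integrate over $u$.

(ii) Consider the signal formed by $x\sqrt{r_0}$ and the arrays $N^{-(k-1)/2}x^{\otimes k}\mathsf t_j$. It has the stated inner products with no error, so by (i) we may work with it. For this signal, Theorem 1.1 of [7] gives (A.6), after rescaling, under three hypotheses:

- $|x|\le C\sqrt N$ almost surely;
- $\mathcal K(x\sqrt r)/N$ converges pointwise to $\psi(r)$, and $\psi$ is $C^1$;
- the log-likelihood ratio divided by $N$ concentrates in $L^2$, locally uniformly in $r_0$ and in the strength of the tensor signal.

Project $x$ onto a ball of radius $C\sqrt N$. For large $C$ this changes $x$ with exponentially small probability, so by (i) it changes $\mathcal K$ by $o(N)$. This gives the first hypothesis.

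For the second, couple $z^*$ with independent labels that differ from it in $O(\sqrt N)$ places on average, and apply (i). The function $\psi$ is $C^1$ by the I-MMSE identity.

For the third, condition on $z^*$. The normalized log-likelihood ratio is then an $O(N^{-1/2})$-Lipschitz function of standard Gaussians. By permutation symmetry, its law does not depend on $z^*$. Gaussian concentration and a net of polynomial size in the parameters finish the proof. ∎

### A.3. Proof of Theorem 5.1

We first record two inequalities. The expectation of $\ell_z$ involves only the means of $X$ and $T$ and the second moments of equal or adjacent edges. By Lemmas 1 and 2, under $P_z$ or $P_z^g$ it equals $E_z^\circ\ell_z+o(N)=NM\kappa+o(N)$. By (C3) we have $\ell_z^L\le\ell_z$. The bounded third moments of $s_i^m(z)$ give, under either law,

$$
E\ell^L_z\ge NM\kappa-CN/L-o(N).\tag{A.7}
$$

Next let $P$ be any mixture of the laws $P_z$, and let $\varphi$ be a function of the networks with $|\varphi|=O(N^2)$. Apply the Gibbs variational inequality to $P(\cdot\mid\Omega)$. Since $|\log dP/dQ|=O(N^2)$, Lemma 2(iii) gives

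$$
E_P\varphi\le\mathrm{KL}(P\|Q)+\log E_Q(e^\varphi1_\Omega)+o(1).\tag{A.8}
$$

*Part (i).* Subtract a constant so that $F$ vanishes at $(X,T)=0$. Its partial derivatives are $O(N^{-1/2})$ in each edge coordinate and $O(N^{-1})$ in each triangle coordinate. Hence $F$ is $C\sqrt N$-Lipschitz, and $|F|=O(N^2)$ on networks.

Apply (A.8) to $\ell_z^L+\gamma F$, noting that $\ell^L_z$ is the free energy of a score supported on one point. Lemma 2(ii), Lemma 3, the bound $\ell^L_z\le\ell_z$ and Gaussian concentration give

$$
\begin{aligned}
E_z(\ell_z^L+\gamma F)&\le NM\kappa+\log E_z^\circ e^{\gamma F}+o(N)\\
&\le NM\kappa+\gamma E_z^\circ F+C\gamma^2N+o(N).
\end{aligned}
$$

With (A.7), this yields

$$
\gamma(E_zF-E_z^\circ F)\le CN/L+C\gamma^2N+o(N).
$$

Let $N\to\infty$, then $L\to\infty$, and then $\gamma\to0$ from each side. We obtain $E_zF=E_z^\circ F+o(N)$. The coupling in Lemma 1 and the Lipschitz bound give $E_z^\circ F=E^g_zF+o(N)$.

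The statement about maxima follows by letting $u\to\infty$ in

$$
0\le u^{-1}\log\sum_xe^{uU(x)}-\max_xU(x)\le u^{-1}N\log|\mathcal X|.
$$

*Part (ii).* Put $F_L=\log\sum_zw(z)e^{\ell^L_z}$. Then

$$
I(z^*;Y)-E(\ell^L_{z^*}-F_L)=E\,\mathrm{KL}\{P(\cdot\mid Y)\|\tilde P(\cdot\mid Y)\}\ge0.\tag{A.9}
$$

Let $P$ be the marginal law of $Y$. Then $I(z^*;Y)=NM\kappa-\mathrm{KL}(P\|Q)+o(N)$. Since $E_{\mathsf N}e^{F_L}\le1$, (A.8) and Lemma 3 give $\mathrm{KL}(P\|Q)\ge EF_L-o(N)$. Therefore

$$
NM\kappa-EF_L-CN/L-o(N)\le E(\ell^L_{z^*}-F_L)\le I(z^*;Y)\le NM\kappa-EF_L+o(N).
$$

This bounds (A.9) as claimed. The same chain holds for $I^g$, with $\mathsf N$ in place of $Q$ and with no need for Lemma 3. By part (i), $EF_L$ agrees in the two models up to $o(N)$. Let $L\to\infty$. ∎

### A.4. Proof of Theorem 5.2

Let $x$ have the rows $x_i$ built from $z_i^*$ and $u_i^1,\dots,u_i^M$. Let $S(x)$ be the array of means in (3.4). By Lemma 1,

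$$
I^g=NM\kappa-\mathcal K(S)+o(N).
$$

For $q=x^\top x'/N$ we have $\iota^\top q\,\iota=1$. Hence $\langle S(x),S(x')\rangle$ equals $N\xi(q)$, apart from terms with repeated indices, which are $O(1)$ in $L^1$. The function $\xi$ has the form required in Lemma 4, with the 3-tensors $\Gamma_m\otimes\iota/\sqrt2$ and $\sqrt{M/6}\,\tau$. Apply (A.6) with $r_0=0$, and then Theorem 5.1(ii). ∎

### A.5. Proof of Theorem 5.3

We write $z$ for $z^*$.

**Step 1: the Gaussian model and a linear operator.** By symmetry, the two endpoints of an edge contribute equally to the row sums of $J$. So (C2) puts the eigenvalues of $D_k\Pi$ in $[0,1/2)$, and those of $C_k\Pi$ in $[0,1)$. The latter are the eigenvalues of $\begin{pmatrix}\rho_0&\rho_1\\\rho_1&\rho_2\end{pmatrix}$. Hence $\rho_1^2\le\rho_0\rho_2$ and $\rho_1^2<(1-\rho_0)(1-\rho_2)$. This gives $v<1$ and $\rho_2+\nu<1$.

We can write $u_i^m(z_j)=\alpha_i^m+\sqrt{\rho_2}\,\beta_i^mz_iz_j$. The pairs $(\alpha_i^m,\beta_i^m)$ are independent centered Gaussians, with variances $\rho_0$ and $1$ and covariance $\omega(1+\rho_0)$. Put $y_i=z_i(1,\beta_i^1,\dots,\beta_i^M)^\top$. Then (3.4) reads

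$$
X^m_{ij}=N^{-1/2}(a_0+\alpha_i^m+\alpha_j^m+y_i^\top B_my_j)+g^m_{ij}.\tag{A.10}
$$

For a single node, let $d=\alpha+\zeta$, with $\zeta$ an independent standard Gaussian. Then $E(yy^\top\mid d)=\Sigma(\omega d)$, and $\omega d\sim N(0,vI_M)$. Define

$$
\mathcal Tr=E\{\Sigma(\omega d)\,r\,\Sigma(\omega d)\}.
$$

Both $\mathcal S$ and $\mathcal T$ are self-adjoint on symmetric matrices and preserve the positive semidefinite cone. Moreover $\mathcal T$ is positive definite.

Let $\lambda_*$ be the spectral radius of $\mathcal{TS}$. By the Perron–Frobenius theorem for cones, it is an eigenvalue with a nonzero eigenvector $q_*\succeq0$. By averaging, we take $q_*$ invariant under permutations of the $M$ networks.

Let an invariant matrix $q$ have entries $q_0,q_1,q_2$ at positions $00$, $0m$ and $mm$. At the same positions, $r=\mathcal Sq$ has entries

$$
r_0=M\{(a_1^2+\tau_1^2)q_0+2a_1\sqrt{\rho_2}\,q_1+\rho_2q_2\},\qquad
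r_1=a_1\sqrt{\rho_2}\,q_0+\rho_2q_1,\qquad r_2=\rho_2q_0 .
$$

Gaussian moments show that $q'=\mathcal Tr$ has entries

$$
q_0'=r_0+Mvr_2,\qquad q_1'=(1+v)r_1,\qquad q_2'=vq_0'+(1+v^2)r_2 .
$$

The entries of $r$ and $q'$ at positions $mm'$, with $m\ne m'$ both positive, vanish.

Suppose $q'=\lambda q$ with $\lambda>1$. The last two equations give

$$
q_1=\frac{(1+v)a_1\sqrt{\rho_2}}{\lambda-\rho_2-\nu}\,q_0,\qquad
q_2=\Big\{v+\frac{(1+v^2)\rho_2}\lambda\Big\}q_0 .
$$

The first equation then becomes $\lambda q_0=Mf(\lambda)q_0$. So a nonzero invariant solution exists exactly when $\lambda=Mf(\lambda)$. Hence $\lambda_*>1$ if and only if $M\Lambda>1$, and in that case $\lambda_*$ is the $\lambda$ of Section 4.

**Step 2: proof of part (i).** Suppose $\lambda_*\le1$. Let $\psi_d(r)$ be $\mathcal K(\sqrt r\,y)$, computed conditionally on $d$ and then averaged over $d$. We claim that

$$
\psi_d(r)<\tfrac14\langle r,\mathcal Tr\rangle\qquad\text{for }r\succeq0,\ r\ne0.\tag{A.11}
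$$

Given $d$, the vector $\sqrt r\,y$ is a fair sign times a fixed vector $\mu$, plus an independent $N(0,G)$ vector. Here $G+\mu\mu^\top=\sqrt r\,\Sigma(\omega d)\sqrt r$. Put $s=\mu^\top(I+G)^{-1}\mu$. The chain rule for mutual information gives

$$
\mathcal K=\tfrac12\operatorname{tr}\{G-\log(I+G)\}+\tfrac12(|\mu|^2-s)+\psi_\pm(s),
$$

where $\psi_\pm(s)$ is $\mathcal K$ for a fair sign times $\sqrt s$.

For $s>0$ we have $\psi_\pm'(s)=\frac12E\tanh(s+\sqrt s\,g)<s/2$, because $u-\tanh u$ is odd and increasing. So the three terms are at most $\operatorname{tr}(G^2)/4$, $\mu^\top G\mu/2$ and $|\mu|^4/4$. These bounds sum to $\operatorname{tr}\{(G+\mu\mu^\top)^2\}/4$, and one of them is strict when $r\ne0$. This proves (A.11).

For $q\succeq0$ put

$$
\Psi(q)=\inf_{r\succeq0}\{\psi_d(r)-\tfrac12\langle q,r\rangle\}+\tfrac14\langle q,\mathcal Sq\rangle .
$$

If $q\ne0$, let $r$ minimize $\frac14\langle r,\mathcal Tr\rangle-\frac12\langle q,r\rangle$ over $r\succeq0$. Then $r\neq0$, and the optimality conditions give $\mathcal Tr\succeq q$ and $\langle q,r\rangle=\langle r,\mathcal Tr\rangle$. Hence

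$$
4\Psi(q)<-\langle r,\mathcal Tr\rangle+\langle\mathcal Tr,\mathcal{ST}r\rangle\le(\lambda_*-1)\langle r,\mathcal Tr\rangle\le0 .
$$

The function $\Psi$ is upper semicontinuous and vanishes at zero. It equals $-\infty$ unless $q\preceq I$, because $\psi_d(r)\le\operatorname{tr}(r)/2$. By compactness,

$$
\sup_{q\succeq0}\{\Psi(q)+\varepsilon q_{00}^2/4\}=o(\varepsilon)\qquad(\varepsilon\downarrow0).\tag{A.12}
$$

Now add auxiliary observations $\tilde Y_{ij}=\sqrt{\varepsilon/N}\,z_iz_j+\tilde g_{ij}$, with independent standard Gaussian noise. Let $S_\varepsilon$ be the array of means of $(X,T,\tilde Y)$ in the Gaussian model, given all $(y_i,\alpha_i)$.

The sums $\sum_i\alpha_i$ and $\sum_iy_i$ are $O(\sqrt N)$ in every $L^k$. Expanding (A.10) and the triangle means therefore gives, with $q=N^{-1}\sum_iy_iy_i'^\top$,

$$
\langle S_\varepsilon,S_\varepsilon'\rangle=NM\Big(\frac{a_0^2}2+\frac{\tau_0^2}6\Big)+\langle\alpha,\alpha'\rangle
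+\frac N2\sum_{m=0}^M\langle B_m,qB_mq^\top\rangle+\frac{N\varepsilon}2q_{00}^2+o(N).
$$

The first term is that of a deterministic signal, and only adds a constant to $\mathcal K/N$. Apply Lemma 4 to the remaining terms, with rows $(y_i,\alpha_i)$ and with the matrix $r_0$ of that lemma equal to the identity on the $\alpha$ coordinates. It shows that $\Phi(\varepsilon)=\lim\mathcal K(S_\varepsilon)/N$ exists.

Let $\Phi_*$ be the corresponding limit when only the first two terms are kept. Data processing gives $\Phi(0)\ge\Phi_*$. In the infimum in (A.6), restrict $r$ to be block diagonal, with the identity in the $\alpha$ block. The chain rule then bounds $\Phi(\varepsilon)-\Phi_*$ by the left side of (A.12). Thus $\Phi(\varepsilon)-\Phi(0)=o(\varepsilon)$.

Apply Theorem 5.1(ii) to the uniform prior, and also to the posterior given $\tilde Y$. For the actual networks this gives

$$
I(z;\tilde Y\mid Y)=N\varepsilon/4-N\{\Phi(\varepsilon)-\Phi(0)\}+o(N).
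$$

The information in a Gaussian channel is at most half the total variance of its signal. So

$$
I(z;\tilde Y\mid Y)\le\frac\varepsilon{2N}\sum_{i<j}\big[1-E\{E(z_iz_j\mid Y)^2\}\big].
$$

Letting $N\to\infty$ and then $\varepsilon\downarrow0$, we get $\sum_{i,j}E\{E(z_iz_j\mid Y)^2\}=o(N^2)$. Part (i) follows by the Cauchy–Schwarz inequality.

**Step 3: the matrix $W$ in the Gaussian model.** From now on $\lambda>1$. For a matrix $R$ that is feasible in Step 3 of Algorithm 1, and for $\gamma\ge0$, put

$$
\operatorname{ov}(R)=N^{-2}\sum_{i,j}z_iz_j\operatorname{tr}R_{ij},\qquad
\operatorname{val}_\gamma=\max_R\{\langle P_\perp WP_\perp,R\rangle-\gamma N\operatorname{ov}(R)\}.
$$

In the Gaussian model, $X^0_{ij}$ has mean $N^{-1/2}(\sqrt M\tau_0+y_i^\top B_0y_j)+O(N^{-3/2})$. Its noise has the law of $\sqrt{1-4/N}\,g_{ij}+N^{-1/2}(g_i+g_j)$, with independent standard Gaussians. So $X^0$ also has the form (A.10), up to negligible terms. In particular, $\|W\|$ is bounded in every $L^k$.

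Fill in the diagonals, so that the noise matrices belong to the Gaussian orthogonal ensemble. This changes $W$ by $o(1)$ in operator norm. Centering by $P_\perp$ removes all terms of the form $\alpha_i+\alpha_j+\text{const}$.

The centered part of such a noise matrix is independent of its row sums. Moreover $d_i=\alpha_i+\zeta_i+o(1)$ uniformly in $i$, with independent standard Gaussian vectors $\zeta_i$. Up to an error whose operator norm is $o(1)$ in $L^2$, we may therefore replace $P_\perp WP_\perp$ by $P_\perp(W_0+W_1)P_\perp$, where

$$
W_0=Z-\operatorname{diag}_i(\Sigma_i^{-1}+t^2\mathcal S\bar\Sigma),\qquad
Z_{ij}=\frac t{\sqrt N}\sum_{m=0}^Mg^m_{ij}B_m,\qquad
(W_1)_{ij}=\frac tN\sum_{m=0}^M(y_i^\top B_my_j)B_m .
$$

Here $Z_{ii}=0$, the matrix $\Sigma_i$ is computed from $\alpha_i+\zeta_i$, and $Z$ is independent of all $(y_i,\Sigma_i)$. For $x=(x_i)$ with $x_i\in\mathbb R^{M+1}$,

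$$
x^\top W_1x=tN\sum_{m=0}^M\langle B_m,q_xB_mq_x^\top\rangle,\qquad q_x=\frac1N\sum_ix_iy_i^\top.\tag{A.13}
$$

**Step 4: a large value forces overlap.** We use the following consequence of [2, Theorem 2.1 and Lemma 2.4]. Let $A_0+\sum_jg_jA_j$ be a symmetric Gaussian matrix of dimension $n$. Suppose that $\|\sum_jA_j^2\|=O(1)$ and that the covariance matrix of its entries has norm $O(1/n)$. Then for every $\mathbf\Sigma\succ0$, its largest eigenvalue is at most

$$
\lambda_{\max}\Big(\mathbf\Sigma^{-1}+A_0+\sum_jA_j\mathbf\Sigma A_j\Big)+o_P(1).
$$

Apply this to $W_0$, conditionally on the $\Sigma_i$, with $\mathbf\Sigma=\operatorname{diag}_i(\Sigma_i)$. The displayed matrix is block diagonal, with blocks $t^2\mathcal S(N^{-1}\sum_{j\ne i}\Sigma_j-\bar\Sigma)$. By the law of large numbers, $E\max\{\lambda_{\max}(W_0),0\}\to0$.

Each $B_m$ is supported on row and column zero. So (A.13) is at most $CN|q_x||q_xe_0|$, where $q_xe_0=N^{-1}\sum_iz_ix_i$. This vector is unchanged by $P_\perp$, because the communities are balanced. Write a feasible $R$ as an average of matrices $xx^\top$. The Cauchy–Schwarz inequality gives

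$$
\langle P_\perp W_1P_\perp,R\rangle\le C\Big\{N\operatorname{ov}(R)\sum_i|y_i|^2\Big\}^{1/2}.
$$

Consequently, for $\gamma>0$,

$$
E^g\operatorname{val}_\gamma\le CN/\gamma+o(N).\tag{A.14}
$$

**Step 5: the value is large.** We construct a test vector from self-avoiding paths, a device used for the SBM in [18]. Put $r=\mathcal Sq_*/\lambda$, so that $\mathcal Tr=q_*$ and $\langle r,q_*\rangle>0$. Define $x_i^n=\Sigma_if_i^n$, where $f_i^0=ry_i$ and, for $n\ge1$,

$$
f^n_i=\sum Z_{ii_1}\Sigma_{i_1}Z_{i_1i_2}\Sigma_{i_2}\cdots Z_{i_{n-1}i_n}\Sigma_{i_n}\,r\,y_{i_n}.
$$

The sum is over $i_1,\dots,i_n$ such that $i,i_1,\dots,i_n$ are distinct.

Let $\mathsf q_n$, $\mathsf r_n$ and $h_n$ be the limits as $N\to\infty$ of $Ex_i^n(x_i^n)^\top$, $Ef_i^n(f_i^n)^\top$ and $E(x_i^n)^\top\Sigma_i^{-1}x_i^n$. Distinct paths from $i$ give orthogonal terms. For $n\ge1$, the vector $f_i^n$ is independent of $\Sigma_i$. Hence the limits exist, and with $\mathcal T_Lr=E\Sigma_ir\Sigma_i$,

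$$
\mathsf r_n=t^2\mathcal S\mathsf q_{n-1},\qquad\mathsf q_n=\mathcal T_L\mathsf r_n,\qquad h_n=\langle\bar\Sigma,\mathsf r_n\rangle\qquad(n\ge1).
$$

As $L\to\infty$, the spectral radius of $t^2\mathcal{ST}_L$ tends to $t^2\lambda<1$. So for large $L$ we have $h_n\to0$ as $n\to\infty$.

Take $x=x^0+\dots+x^{n_0}$. In $E\{(x_i^n)^\top Z_{ij}x_j^{n'}\}$, a pair of paths contributes only if one path consists of the edge $ij$ followed by the other path. So $N^{-1}Ex^\top Zx\to2\sum_{n=1}^{n_0}h_n$. Also $t^2\langle\mathcal S\bar\Sigma,\mathsf q_n\rangle=h_{n+1}$. Therefore

$$
\frac1NEx^\top W_0x\to2\sum_{n=1}^{n_0}h_n-\sum_{n=0}^{n_0}h_n-\sum_{n=0}^{n_0}h_{n+1}=-h_0-h_{n_0+1}.
$$

For $n\ge1$, orthogonality shows that $N^{-1}\sum_ix_i^n$ and $N^{-1}\sum_ix_i^ny_i^\top$ have second moments $O(1/N)$. The law of large numbers handles $n=0$. Thus, in $L^2$,

$$
N^{-1}\sum_ix_i\to0,\qquad q_x\to E(\Sigma_i\,r\,y_iy_i^\top).
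$$

The first limit lets us ignore $P_\perp$. As $L\to\infty$, the second limit tends to $\mathcal Tr=q_*$, and $h_0$ tends to $\langle r,q_*\rangle$.

By (A.13), if we let $N$, then $n_0$, and then $L$ tend to infinity, $N^{-1}Ex^\top P_\perp(W_0+W_1)P_\perp x$ tends to

$$
t\langle q_*,\mathcal Sq_*\rangle-\langle r,q_*\rangle=(\lambda^{1/4}-1)\langle r,q_*\rangle>0 .
$$

Fix a large $L$, and then $n_0$, so that the limit in $N$ is positive. By Gaussian hypercontractivity, the coordinates of $x$ have bounded moments of all orders. Clipping them at a large constant $L'$ therefore keeps the normalized expectation bounded away from zero. For the clipped vector, $xx^\top/L'^2$ is feasible. Thus, for large $N$,

$$
E^g\operatorname{val}_0\ge cN.\tag{A.15}
$$

**Step 6: transfer to the networks.** For $x\in\mathcal X^N$, with $\mathcal X$ a finite set of $(M+1)\times k$ matrices, the function $\operatorname{tr}(x^\top Wx)$ is a score. Its edge terms are linear in the $s_i(x)$. Its $X^0$ term is a triangle term. Finally, $\Sigma_i^{-1}$ is a function of $s_i(x)$ with bounded derivatives.

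For the same reasons $\|W\|_{\infty\to1}$, the maximum of $x^\top Wx'$ over sign vectors, is the maximum of a score. By Step 3 and Theorem 5.1(i), its expectation is $O(N)$ in both models.

Write a feasible $R$ as the Gram matrix of vectors $v_j$ in the unit ball. Let $G$ be a matrix with $k$ rows and independent $N(0,1/k)$ entries. Let $v_j'$ be the projection of $Gv_j$ onto the unit ball of $\mathbb R^k$.

In the Hilbert space of square-integrable random vectors, the $Gv_j$ have Gram matrix $R$, and $v_j'$ is within $\sqrt{2/k}$ of $Gv_j$. By Grothendieck's inequality in that space, restricting the program to vectors in $\mathbb R^k$ changes $\operatorname{val}_\gamma$ by at most

$$
Ck^{-1/2}(\|W\|_{\infty\to1}+\gamma N).
$$

Now apply $P_\perp$ to the vectors and round them to a finite net of mesh $k^{-1/2}$. This costs an error of the same order. The result is the maximum of a score, with the feasible set and the penalty absorbed in $w_N$. Applying Theorem 5.1(i) and letting $k\to\infty$, we obtain

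$$
E\operatorname{val}_\gamma=E^g\operatorname{val}_\gamma+o(N).
$$

By definition, $\gamma N\operatorname{ov}(\hat R)\ge\operatorname{val}_0-\operatorname{val}_\gamma-1$. For large $\gamma$, (A.14) and (A.15) therefore give $\liminf E\operatorname{ov}(\hat R)>0$.

Finally, as in [22], $E(\hat z\hat z^\top\mid\hat R)=\frac2\pi\arcsin\bar R\succeq\frac2\pi\bar R$, where the arcsine is taken entrywise. Hence

$$
N^{-2}E\langle\hat z,z\rangle^2\ge\frac{2}{\pi(M+1)}E\operatorname{ov}(\hat R),
$$

which proves part (ii). ∎
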